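# Controlled Synchronization of Lurie Systems by a Comparator and a Clock, without Passifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master-slave synchronization over an ideal one-bit channel is studied for single-input single-output Lurie systems with a known linear part and a Lipschitz nonlinearity in the span of the control. The coder sends the sign of the output error, and the controller multiplies the latest bit by a number fixed in advance. With a constant gain and a geometrically decreasing range, this scheme is known to work for passifiable systems. We show that with a periodic gain it works for every stabilizable and detectable linear part with nonzero transfer function, whatever its zeros and its relative degree $r$. Given a bound on the initial error, one gain sequence yields exponential synchronization for all nonlinearities with Lipschitz constant $L$, using $O(L^{1/r})$ bit/s as $L\to\infty$. No coder and controller, however much memory they have, can improve this order of growth. The results are applied to Chua systems with an unstable zero.

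## I. Introduction

Synchronization through a channel of finite capacity has been studied for observers [2] and for controlled systems [1]. The scheme of Fradkov, Andrievsky and Evans [1] is remarkably simple. Its coder is a comparator applied to the output error. Its zooming, unlike that of [8], depends on time alone. Neither end of the channel estimates the state or remembers earlier bits.

The analysis in [1] requires a passifiable linear part, that is, relative degree one and stable zeros. The later extensions to disturbances [3] and to adaptive quantized control [4] keep this assumption. It looks like the natural price of having no observer. We ask whether it is: *which Lurie systems can be synchronized by a comparator and a clock, and how many more bits do they need than the best scheme with memory?*

Known methods for more general plants use resources that are absent here. Schemes attaining the Data Rate Theorem for multidimensional systems [5–7] code the state or an estimate of it. Memoryless time-varying output feedback, the subject of Brockett's problem [9], can assign poles or nullify the state in discrete time [10, 11], but it uses exact output values and a known linear plant. Uncertain plants of high relative degree [12] or with unstable zeros [13, 14] are treated by controllers that have both real-valued measurements and memory. Observability from the signs of the output is studied in [15].

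We prove that passifiability can be dropped entirely if the constant gain of [1] is made periodic. Only stabilizability and detectability remain, and every scheme needs these. For large Lipschitz constants, the required rate exceeds that of the best scheme with memory by at most a factor depending on the linear part. To our knowledge, the existence statement is new even for linear systems.

The proof uses the slave system itself as the memory. Its classical ingredients are the continued-fraction realization [16], B-splines, successive approximation and deadbeat observers. The idea of observing the zero dynamics through a derivative of the output, while driving them by the output, comes from Isidori [13]. The lower bound is the usual counting argument [5, 6]. What we add is a way to perform all these operations with signs and precomputed gains, at a sampling period of order $L^{-1/r}$.

Sections II and III describe the problem and the coding procedure. Section IV contains the main results, and Section V gives examples. Two lemmas are proved in the Appendices.

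## II. Description of the synchronization scheme

The master and the slave are
$$\dot x=Ax+B\varphi(Cx),\qquad \dot z=Az+B\varphi(Cz)+Bu,\tag{1}$$
where $B$ is a column and $C$ is a row. The error $e=x-z$ satisfies
$$\dot e=Ae+B(\zeta-u),\qquad \varepsilon=Ce,\qquad \zeta=\varphi(Cx)-\varphi(Cz).\tag{2}$$
Throughout, $W(\lambda)=C(\lambda I-A)^{-1}B$ is not identically zero. Let $r$ be its relative degree and $\nu$ the degree of its numerator in lowest terms.

One bit is sent at each instant $t_k=kT$, without delay or distortion, so the rate is $R=1/T$. In a general *binary scheme*, the $k$th bit is any function of $\varepsilon$ on $[0,t_k]$. The control on $[t_k,t_{k+1})$ is any function of time and of the bits received so far. The scheme *synchronizes* (1) if $e(t)\to0$ whenever $\|e(0)\|\le1$.

## III. Coding procedure

We use the binary scheme
$$u(t)=K[k]\,M[k]\operatorname{sign}\varepsilon(t_k),\quad t_k\le t<t_{k+1},\qquad M[k]=M_0\rho^k,\tag{3}$$
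with $\operatorname{sign}0=1$. It differs from that of [1] only in that the real sequence $K[k]$ is periodic rather than constant.

A *word* is a finite real sequence $(m_0,\dots,m_{N-1})$. A *run* of this word is a solution of $\dot e=Ae+B(\zeta-u)$ on $[0,NT]$, with $\zeta$ measurable, such that
$$|\zeta|\le L|\varepsilon|,\qquad u=m_ks_k\ \text{ on }[t_k,t_{k+1}),\qquad s_k=\pm1,\quad s_k\varepsilon(t_k)\ge0.\tag{4}$$
Runs are homogeneous: multiplying the word, $e$ and $\zeta$ by a positive number gives another run.

## IV. Evaluation of synchronization error and transmission rate

The assumptions are as follows.

**A1.** $|\varphi(y)-\varphi(y')|\le L|y-y'|$ for all $y,y'$.

**A2.** The pair $(A,B)$ is stabilizable and the pair $(A,C)$ is detectable.

Let $\eta_h$ be the least value of $-\operatorname{Re}\lambda$ over the uncontrollable or unobservable eigenvalues of $A$. Put $\eta_h=\infty$ if there are none. Under A2, $\eta_h>0$.

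**Theorem 1.** *Let A2 hold. There is $c\in(0,1/3)$, depending only on $A,B,C$, with the following property. Suppose that*
$$R\ge 1/c,\qquad 0<\eta<\eta_h,\qquad \eta\le cR/\ln^\nu R,\qquad \rho=e^{-\eta T}.$$
*Then there are a periodic sequence $K[k]$, of period at most $c^{-1}\ln^\nu R$, and a number $G$, both depending only on $A,B,C,R,\eta$, such that the solutions of (1), (3) satisfy*
$$\|e(t)\|\le GM_0e^{-\eta t},\qquad t\ge0,\tag{5}$$
*whenever $\|e(0)\|\le M_0$ and A1 holds with $L\le cR^r$.*

The next theorem shows that neither A2 nor the exponent $r$ can be improved.

**Theorem 2.** *(a) If a binary scheme synchronizes (1) for some Lipschitz $\varphi$, then A2 holds.*

*(b) Suppose $\lambda>0$ is not an eigenvalue of $A$ and $W(\lambda)\ne0$. If a binary scheme synchronizes (1) for $\varphi(y)=y/W(\lambda)$, then $R\ge\lambda/\ln2$.*

Let $R_{\rm any}(L)$ be the infimum of the rates of binary schemes that synchronize (1) for all $\varphi$ satisfying A1. Let $R_{\rm sign}(L)$ be the same infimum over schemes of the form (3). For large $L$, the equation $L|W(\lambda)|=1$ has a root $\lambda\sim(|CA^{r-1}B|L)^{1/r}$. Under A2, the two theorems therefore give, as $L\to\infty$,
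$$(1-o(1))\frac{(|CA^{r-1}B|\,L)^{1/r}}{\ln 2}\le R_{\rm any}(L)\le R_{\rm sign}(L)\le (L/c)^{1/r}.\tag{6}$$

*Proof of Theorem 1.* In the first two steps, $(A,B,C)$ is controllable and observable.

*Step 1. Ladder form.* Write $W=P_0/P_{-1}$ with coprime polynomials, and apply Euclid's algorithm:
$$P_{j-1}=Z_jP_j-P_{j+1},\qquad \deg P_{j+1}<\deg P_j,\qquad j=0,\dots,J,\qquad P_{J+1}=0.$$
Put $r_j=\deg Z_j\ge1$. Then $r_0=r$ and $J\le\nu$.

In controllable form, (2) reads $P_{-1}(d/dt)\psi=\zeta-u$, $\varepsilon=P_0(d/dt)\psi$. Put $y_j=P_j(d/dt)\psi$. Then $Z_j(d/dt)y_j=y_{j-1}+y_{j+1}$, that is,
$$y_j^{(r_j)}=\gamma_j(y_{j-1}+y_{j+1})+\sum_{i<r_j}a_{ji}y_j^{(i)},\qquad \gamma_j\ne0,\qquad j=0,\dots,J,\tag{7}$$
where $y_{-1}=\zeta-u$, $y_0=\varepsilon$ and $y_{J+1}=0$. Among the polynomials $\lambda^iP_j$ with $0\le j\le J$ and $i<r_j$, each degree below $\deg P_{-1}$ occurs exactly once. Hence the corresponding $y_j^{(i)}$ are state coordinates. We call the $j$th equation of (7) *block $j$*.

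*Step 2. A contracting word.* The Appendices prove the following statement.

> There are $c_0,c_1>0$, depending only on the linear part, such that for $T\le c_0$ and $LT^r\le c_0$ there exist a norm $\|\cdot\|_*$ and a word of length $N\le c_1\ln^JR$ all of whose runs satisfy
> $$\|e(0)\|_*\le1\ \Longrightarrow\ \|e(NT)\|_*\le1/2.\tag{8}$$

The idea is as follows. Over a short time, each block is nearly a chain of integrators. Suppose blocks $0,\dots,j$ can already be controlled. Make them small and let block $j$ drift, so that $y_j$ acquires the sign of $\gamma_jy_{j+1}$. Amplify this sign into a pulse of $y_j$, and then make blocks $0,\dots,j$ small again. Block $j+1$ has now received an impulse of prescribed size times the sign of its own output. It can therefore be controlled in the same way.

*Step 3. Completion of the proof.* Under A2, Kalman's decomposition gives
$$\begin{aligned}
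\dot e_1&=A_{11}e_1+A_{12}e_2+A_{13}e_3+B_1(\zeta-u),\\
\dot e_2&=A_{22}e_2+A_{23}e_3+B_2(\zeta-u),\\
\dot e_3&=A_{33}e_3,\qquad\qquad \varepsilon=C_2e_2+C_3e_3.
\end{aligned}$$
Here $(A_{22},B_2,C_2)$ is a minimal realization of $W$. The eigenvalues of $A_{11}$ and $A_{33}$ have real parts at most $-\eta_h$.

Apply Step 2 to the minimal part with $L=c_0R^r$, and call the resulting word $(m_k)$. Choose a positive $c<\min\{1/3,\,c_0,\,c_1^{-1}\ln(4/3)\}$. Then $N\le c^{-1}\ln^\nu R$ and $\rho^N\ge3/4$.

There is $\Delta>0$ such that (8) holds for $e_2$, with $3/4$ in place of $1/2$, when perturbations bounded by $\Delta$ are added to $\dot e_2$ and to $\varepsilon$. Otherwise, take counterexamples with $\Delta\to0$. By Gronwall's inequality they are uniformly bounded and equicontinuous. Along a subsequence, the signs $s_k$ are fixed, the states converge uniformly, and $\zeta$ converges weak-star. The limit satisfies (4) and contradicts (8).

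Since $\eta<\eta_h$, there is $G_0$ such that $\|e(0)\|\le M_0$ implies
$$\|e_2(0)\|_*\le G_0M_0,\qquad \|A_{23}e_3(t)\|,\ |C_3e_3(t)|\le\Delta G_0M_0e^{-\eta t}.$$
Put $K[k]=G_0m_k\rho^{-k}$ for $0\le k<N$, and extend periodically. During period $i$, the law (3) applies the word multiplied by $G_0M_0\rho^{iN}$. Homogeneity and induction give $\|e_2(iNT)\|_*\le G_0M_0\rho^{iN}$.

By Gronwall's inequality within each period, $e_2$, $\zeta$ and $u$ are $O(M_0e^{-\eta t})$. So is $e_1$, because $\eta<\eta_h$. This proves (5). ∎

*Proof of Theorem 2.* Fix $z(0)=0$.

(a) The uncontrollable part of $e$ evolves independently of $\zeta-u$, so it must be stable. Adding a small unobservable vector $v$ to $x(0)=0$ changes neither $Cx$, nor the bits, nor $z$. It changes $e(t)$ by $e^{At}v$, which must therefore tend to zero.

(b) The matrix $A+BC/W(\lambda)$ has eigenvalue $\lambda$, with eigenvector $(\lambda I-A)^{-1}B$. Let $v$ be this vector normalized, and take $e(0)=av$ with $0\le a\le1$. If $a$ and $a'$ produce the same first $k$ bits, their errors at $t_k$ differ by $e^{\lambda kT}(a-a')v$. Hence the set of $a$ with $\|e(t_k)\|\le1$ is covered by $2^k$ intervals of length $2e^{-\lambda kT}$. If $\lambda T>\ln2$, the values of $a$ lying in this set for all large $k$ form a null set. This contradicts synchronization. ∎

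*Remark 1.* A gain of fixed sign is insufficient in general, at any rate and with any zooming schedule. Take $W=1/\lambda^2$ and $\varphi=0$, so that $\ddot\varepsilon=-m_ks_k$. If all $m_k\le0$, solutions starting with $\varepsilon,\dot\varepsilon>0$ diverge. If all $m_k\ge0$, one step is the map
$$(\varepsilon,\dot\varepsilon)\mapsto(\varepsilon+m_ks_kT^2/2,\ \dot\varepsilon-m_ks_kT)$$
followed by the free flow. This map moves the half-planes $\varepsilon\ge0$ and $\varepsilon<0$ apart. Each step is thus injective and preserves area, so only a null set of initial errors can converge to zero.

*Remark 2.* The proof of Theorem 1 uses only $|\zeta|\le L|\varepsilon|$. The same gains therefore work for time-varying nonlinearities that satisfy A1 uniformly in time.

## V. Example. Chua systems and third-order oscillators

For the Chua systems of [1], the error equations are
$$\dot e_1=p(-e_1+e_2+\zeta-u),\qquad \dot e_2=e_1-e_2+e_3,\qquad \dot e_3=-qe_2,\qquad \varepsilon=e_1.$$
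For $pq\ne0$ they already have the form (7), with three scalar blocks and $(\gamma_0,\gamma_1,\gamma_2)=(p,1,-q)$. The transfer function
$$W(\lambda)=\frac{p(\lambda^2+\lambda+q)}{(\lambda+p)(\lambda^2+\lambda+q)-p\lambda}$$
is irreducible, so $\eta_h=\infty$.

If $q<0$, it has a positive zero and is not passifiable. Theorem 1 still gives synchronization at a rate of order $L$, with a gain of period $O(\ln^2R)$.

For the values $p=10$, $q=15.6$ used in [1], the zeros limit the decay exponent guaranteed there to less than $1/2$. Theorem 1 gives any prescribed exponent at a sufficiently high rate. The nonlinearity used in [1] has $L=2.22$, and $LW(\lambda)=1$ at $\lambda\approx12.86$. By Theorem 2, a scheme that serves this whole Lipschitz class needs more than $18.5$ bit/s. For comparison, the threshold observed in [1] for that particular nonlinearity is about $23$ bit/s.

Finally, consider the oscillators $\dddot y+a_2\ddot y+a_1\dot y+a_0y=\varphi(y)$ with output $y$. Here $r=3$ and $\nu=0$. The least rate is of order $L^{1/3}$. The period of the gain stays bounded, and the decay exponent can be taken proportional to $R$.

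## VI. Conclusion

For Lurie systems (1) with a known linear part, a known bound on the initial error and an ideal channel, a comparator and a clock suffice whenever any binary scheme does. The least rate grows as $L^{1/r}$ with or without memory, and unstable zeros do not change this order.

These results concern what is possible in principle. The constant $c$ is not computed, and the gains and the overshoot $G$ may be very large. The best constant in (6) and the least possible overshoot remain open.

## Appendix A. Words for a chain of integrators

In the Appendices, $|\cdot|$ is the maximum norm and matrix norms are induced by it. Let $H$ be the $p\times p$ upper shift matrix, and put
$$F=e^H,\qquad h=(1,0,\dots,0),\qquad b=(0,\dots,0,1)^{\mathsf T}.$$
Let $\mu$ be either Lebesgue measure on $[0,1]$ or a unit mass at a point of $(0,1)$. One step of the *chain* $(p,\mu)$, with initial state $\xi$, input $f$ and pulse $ms$, is
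$$\hat\xi(\tau)=e^{\tau H}\xi+\int_0^\tau e^{(\tau-t)H}b\,\big(f(t)\,dt+ms\,\mu(dt)\big),\qquad 0\le\tau\le1.\tag{9}$$
Note that $|e^{tH}b|\le1$ for $0\le t\le1$. For $f=0$ we have $\hat\xi(1)=F\xi+gms$, where $g$ is a vector with last entry $1$.

A *rough run* of a word $(m_k)$ in the chain consists of vectors $\xi_k$, signs $s_k$ and a function $y$ such that
$$s_kh\xi_k\ge-1,\qquad |\xi_{k+1}-\hat\xi_k(1)|\le1,\qquad \int_0^1|y(k+\tau)-h\hat\xi_k(\tau)|\,d\tau\le1.\tag{10}$$
Here $\hat\xi_k$ is (9) with $\xi=\xi_k$, $f=0$ and $ms=m_ks_k$.

**Lemma 1.** *For every chain there are constants $\Gamma\ge4$ and $Q\ge2$, a probability density $\beta$ on $[0,p+1]$, and words with the following properties.*

*(a) Every rough run of the word $\mathsf{Down}$ with $|\xi_0|\le Q\Gamma$ ends with $|\xi|\le\Gamma$.*

*(b) The word $\mathsf{Up}$ has length $p+1$. Every rough run of it with $|\xi_0|\le\Gamma$ ends with $|\xi|\le Q\Gamma$ and $s_0h\xi\ge2Q$.*

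*(c) For each real $\Lambda$, the word $\mathsf{Pulse}(\Lambda)$ has length $p+1$ and entries bounded by $2^p|\Lambda|$. Every rough run of it with $|\xi_0|\le\Gamma$ ends with $|\xi|\le Q\Gamma$ and satisfies $\int_0^{p+1}|y-\Lambda s_0\beta|\le Q\Gamma$.*

*Proof.* *Storing a sign.* Put $\omega_k=(-1)^k\binom pk$ for $k=0,\dots,p$. Start the chain at zero, with $f=0$, and apply the pulses $\omega_0,\dots,\omega_p$. The final state is $(F-I)^pg=0$.

The Laplace transform of the output is $((1-e^{-\lambda})/\lambda)^p$ times that of $\mu$. Thus the output $\beta$ is the convolution of $\mu$ with $p$ copies of the indicator of $[0,1]$. It is a probability density on $[0,p+1]$, and $\beta(k)>0$ for $k=1,\dots,p$.

*Cuts.* Fix a vector $v$ and a bound $E$. The vectors $(F-I)^ig$, $0\le i<p$, form a basis. Hence $v=\sum_{k=0}^pF^{p-k}g\alpha_k$ for some numbers $\alpha_k$.

Consider a rough run of the word $m_k=\Lambda\omega_k+\alpha_k$ with $|\xi_0|\le E$. If $s_0=\dots=s_{k-1}$, where $1\le k\le p$, then
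$$s_0h\xi_k=\Lambda\beta(k)+O(1),$$
with a remainder bounded independently of $\Lambda$. For large $\Lambda$ this exceeds $1$, which forces $s_k=s_0$. Therefore
$$|\xi_{p+1}-F^{p+1}\xi_0-s_0v|\le c_2:=\sum_{i=0}^p\|F^i\|.\tag{11}$$
We call this word a *cut* with vector $v$.

*Contraction by exact operations.* Consider the operations
$$\xi\mapsto F\xi,\qquad\qquad \xi\mapsto\xi+sv\quad(s=\pm1,\ sh\xi\ge0).\tag{12}$$
The pair $(F,h)$ is observable and $F$ is invertible. So there is $v_0$ such that $F\Pi$ is nilpotent, where $\Pi=I-v_0h$. Since $\Pi$ is singular, $hv_0=1$.

Suppose $|h\xi|\le E$, and apply the second operation with $v=-2^{-i}Ev_0$ for $i=1,\dots,i_0$. The state moves only along $v_0$, and after the $i$th operation $|h\xi|\le2^{-i}E$. Thus the result is within $2^{-i_0}E|v_0|$ of $\Pi\xi$.

Follow this by $F$, and repeat the whole procedure $p$ times. Take $E>1+\max_k\|(F\Pi)^k\|$ and $i_0$ large. Since $(F\Pi)^p=0$, we obtain a finite list of operations (12) that takes the unit ball into the ball of radius $1/4$.

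There are finitely many sign sequences. By compactness, there is $\Delta_0>0$ such that the list takes the unit ball into the ball of radius $1/2$ even if each operation has an error of size $\Delta_0$ and the signs satisfy only $sh\xi\ge-\Delta_0$. All intermediate states lie in a fixed bounded set.

*Contraction by words.* For a positive integer $n$, let $\Theta=\operatorname{diag}(1,n,\dots,n^{p-1})$. Then $h\Theta=h$ and $\Theta H\Theta^{-1}=H/n$. Use the variable $\tilde\xi=\Theta\xi/S$, where $S>0$. Up to errors bounded by $\mathrm{const}(n)/S$:

- a word of $n$ zeros acts as $F$;
- by (11), a cut with vector $S\Theta^{-1}v$ acts as $\tilde\xi\mapsto e^{(p+1)H/n}\tilde\xi+sv$, with $sh\tilde\xi\ge-1/S$.

Fix $n$ so large that $e^{(p+1)H/n}$ moves the points of the above bounded set by at most $\Delta_0/2$. Then choose $\Gamma\ge4$ so that the other errors are at most $\Delta_0/2$ for $S\ge\Gamma$. For every such $S$, we obtain a word whose rough runs take $|\Theta\xi|\le S$ into $|\Theta\xi|\le S/2$. Concatenating these words takes any given bounded set into $|\xi|\le\Gamma$. This proves (a) for any choice of $Q$.

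*Proof of (b).* Let $\mathsf{Up}$ be a cut with vector $3Qh^{\mathsf T}$, where $Q\ge\|F^{p+1}\|\Gamma+c_2$. By (11), the final state is within $Q$ of $3Qs_0h^{\mathsf T}$, as required.

*Proof of (c).* Put $m_0=\Lambda$ and $m_k=|\Lambda|\omega_k$ for $1\le k\le p$. If $|\Lambda|$ exceeds a constant depending on $\Gamma$, the argument used for cuts gives $s_k=s_0\operatorname{sign}\Lambda$ for $k\ge1$. The pulses are then exactly $\Lambda s_0\omega_k$. The final state and $\int|y-\Lambda s_0\beta|$ arise only from $\xi_0$ and the errors in (10), so they are bounded independently of $\Lambda$. For the remaining, bounded, values of $\Lambda$ they are bounded as well. These bounds do not involve $Q$, so it suffices to take $Q$ large. ∎

## Appendix B. Passage from one block to the next

Let $\Sigma_j$ consist of blocks $0,\dots,j$ of (7), with $y_{j+1}$ regarded as an arbitrary bounded measurable input. Its runs are defined by (4). Let $X$ be the state of blocks $0,\dots,j-1$, absent if $j=0$.

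Given a step $\sigma\le1$, put
$$\tau=t/\sigma,\qquad \xi=(y_j,\sigma\dot y_j,\dots,\sigma^{r_j-1}y_j^{(r_j-1)})^{\mathsf T},\qquad f=\gamma_j\sigma^{r_j}y_{j+1}.$$
Block $j$ becomes
$$\frac{d\xi}{d\tau}=H\xi+b\big(f+\gamma_j\sigma^{r_j}y_{j-1}+O(\sigma)|\xi|\big).\tag{13}$$

Let $0<\delta\le1/2$. We say that $\Sigma_j$ *$\delta$-emulates* the chain $(r_j,\mu)$ with step $\sigma$ if there are a norm $|X|_*$ and words $w(m)$, $|m|\le1/\delta$, all of duration $\sigma$, with the following property. For each run of $w(m)$ with $|X(0)|_*,\ |\xi(0)|,\ \sup|f|\le1/\delta$, there is a sign $s$ such that
$$sh\xi(0)\ge-\delta,\qquad |X(1)|_*\le\delta,\qquad |\xi(1)-\hat\xi(1)|\le\delta,\qquad \int_0^1|h\xi-h\hat\xi|\,d\tau\le\delta.\tag{14}$$
Here $\hat\xi$ is (9) with the data $\xi(0)$, $f$, $ms$.

To *play* a chain word at *level* $S>0$ is to replace each entry $m$ by the word $Sw(m)$. We shall use the following observation.

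> **(∗)** Let $\delta$ be small enough in terms of the chain, the length of a chain word and a bound on its entries. Play the word at level $S$, with $|f|\le S/2$ and with $|X|_*,|\xi|\le Q\Gamma S$ initially. Then $\xi/S$ at the ends of the steps, together with $y=h\xi/S$, is a rough run. At its end, $|X|_*\le S$.

Indeed, the input $f/S$ and the errors in (14) each contribute at most $1/2$ to the errors in (10). Rough runs from a bounded set are bounded. Hence, for small $\delta$, the hypotheses of (14) hold at every step by induction.

**Lemma 2.** *For each $j=0,\dots,J$ there is a measure $\mu_j$ with the following property. For each $\delta\in(0,1/2]$ there are $c_3,c_4>0$ such that, if $T\le c_3$ and $LT^r\le c_3$, then $\Sigma_j$ $\delta$-emulates the chain $(r_j,\mu_j)$ with a step $\sigma\le c_4T\ln^jR$.*

*Proof.* For $j=0$, take Lebesgue measure, $\sigma=T$, and the one-entry word $w(m)=(-m/(\gamma_0T^r))$. Then (13) reads
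$$d\xi/d\tau=H\xi+b\big(f+ms_0+O(T+LT^r)|\xi|\big).$$
Gronwall's inequality gives (14) for small $c_3$. This is the only step that restricts $L$.

Assume the lemma for $j$. Put $p=r_j$, and apply Lemma 1 to the chain $(p,\mu_j)$. Let $n_D$ be the length of $\mathsf{Down}$. Let $\mu_{j+1}$ be the unit mass at
$$\theta=\frac{p+1}{p+1+n_D}.$$
Choose $c_5\ge Q\Gamma$ to bound $\int|y|$ for the rough runs in Lemma 1(a) and (b).

Primes refer to block $j+1$. Given $\delta'$, we construct a $\delta'$-emulation in $\Sigma_{j+1}$ from a $\delta$-emulation in $\Sigma_j$.

*1. Constants.* Put $Y=30/\delta'$ and $\kappa=\delta'/(16c_5Q)$. Choose positive integers $\ell_0$ and $n_1$ such that
$$Q^{\ell_0}\ge(\delta')^{-2},\qquad \frac{\delta'}{4Y}\,\frac{n_1^p}{p!}\ge\Gamma\sum_{i<p}\frac{n_1^i}{i!}+2.\tag{15}$$
Choose $\ell_1\ge0$ so that rough runs of $n_1$ zeros take $|\xi|\le\Gamma$ into $|\xi|\le\Gamma Q^{\ell_1}$.

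Now fix $\delta$ so small that (∗) applies to $\mathsf{Down}$, to $\mathsf{Up}$, to $n_1$ zeros, and to $\mathsf{Pulse}(\Lambda)$ for $|\Lambda|\le1/(\delta'\kappa)$. Require also
$$\delta Q^{\ell_1}<1,\qquad \delta\sum_{i<n_1}\|F^i\|\le1.\tag{16}$$
None of these choices depends on $T$. Take the $\delta$-emulation given by the induction hypothesis, with step $\sigma$. Below, $o(1)$ refers to $T\to0$, and hence to $\sigma\to0$. It is uniform in $m$ and in the run.

*2. The word.* Put $S_i=2|\gamma_j|Y\sigma^pQ^i$. On $X'=(X,\xi)$ use the norm
$$|X'|_*=\frac{\delta'}{\Gamma S_0}\max(|X|_*,|\xi|).$$
For an integer $\ell>\ell_1$, the word $w'(m)$ plays, in order:

1. $\mathsf{Down}$ at levels $S_{\ell_0-1},\dots,S_0$;
2. $n_1$ zeros at level $S_0$;
3. $\mathsf{Up}$ at levels $S_{\ell_1},\dots,S_{\ell-1}$;
4. $\mathsf{Pulse}(\Lambda)$ at level $S_\ell$;
5. $\mathsf{Down}$ at levels $S_\ell,\dots,S_0$.

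It has $n=(p+1+n_D)\ell+O(1)$ chain steps, and phase 4 begins after $(p+1)\ell+O(1)$ of them. Put
$$\sigma'=n\sigma,\qquad \Omega=\gamma_{j+1}(\sigma')^{r_{j+1}}S_\ell/n.$$
Thus $|\Omega|$ is a fixed multiple of $\sigma^{p+r_{j+1}}n^{r_{j+1}-1}Q^\ell$.

Take the least $\ell>\ell_1$ with $|\Omega|\ge\kappa$. As $\sigma\to0$, we have $\ell\to\infty$ and $\ell=O(\ln(1/\sigma))$. By minimality, $|\Omega|\le2Q\kappa$ for small $\sigma$. Since $\sigma\ge T$, we also get $\sigma'=O(T\ln^{j+1}R)$. Finally, set
$$\Lambda=m\operatorname{sign}(\gamma_j)/\Omega.$$
Then $|\Lambda|\le1/(\delta'\kappa)$, and the duration $\sigma'$ does not depend on $m$.

*3. The pulse.* Consider any run of $w'(m)$ in $\Sigma_j$ with $|X'(0)|_*\le1/\delta'$ and $|y_{j+1}|\le Y$. Then $|f|\le S_0/2$, and initially $|X|_*,|\xi|\le\Gamma S_{\ell_0}$. Successive levels decrease by a factor of at most $Q$. Hence (∗), Lemma 1 and the choice of $\ell_1$ apply to all the words in turn. At the end $|X|_*,|\xi|\le\Gamma S_0$, that is,
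$$|X'|_*\le\delta'.\tag{17}$$

Let $s_*$ be the first sign of phase 3. By Lemma 1(b) and (10), it is also the first sign of every later $\mathsf{Up}$ word and of $\mathsf{Pulse}(\Lambda)$. Put $s=s_*\operatorname{sign}\gamma_j$, so that $\Omega\Lambda s_*=ms$.

From now on, $\tau=t/\sigma'$. By (13), block $j+1$ is driven by
$$V(\tau)=\gamma_{j+1}(\sigma')^{r_{j+1}}y_j.$$
Phases 1 and 2 contribute $O(Q^{-\ell})=o(1)$ to $\int|V|\,d\tau$. A word at level $S_i$ in phase 3 or 5 contributes at most $c_5|\Omega|Q^{i-\ell}$. These contributions total at most $3c_5|\Omega|$.

In phase 4, Lemma 1(c) shows that $V$ differs from $ms\tilde\beta$ by at most $c_5|\Omega|$ in $L^1$. Here $\tilde\beta$ is the probability density obtained by shifting and rescaling $\beta$. It is supported within $O(1/\ell)$ of $\theta$. Altogether,
$$\int_0^1|V-ms\tilde\beta|\,d\tau\le4c_5|\Omega|+o(1)\le\delta'/2+o(1).\tag{18}$$

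*4. The bound on $y_{j+1}$.* Now consider a run of $w'(m)$ in $\Sigma_{j+1}$ with $|X'(0)|_*,\ |\xi'(0)|,\ \sup|f'|\le1/\delta'$. Suppose that $|\xi'|$ first reaches $Y$ at $\tau_*\le1$.

Continue the run of $\Sigma_j$ beyond $\tau_*$ with $y_{j+1}=0$ and $\zeta=0$. Part 3 applies to this continuation. It gives $\int_0^{\tau_*}|V|\,d\tau\le|m|+1$ for small $T$. Then (13) and Gronwall's inequality give
$$|\xi'(\tau_*)|\le e^2(3/\delta'+1)<Y,$$
a contradiction. Thus $|\xi'|<Y$ throughout, and (17) and (18) hold for the actual run.

*5. The sign.* If $|y_{j+1}(0)|\le\delta'$, the sign condition in (14) holds for either sign. Otherwise, put $\bar s=\operatorname{sign}(\gamma_jy_{j+1}(0))$.

Phases 1 and 2 occupy a $\tau$-interval of length $o(1)$, on which $\int|V|=o(1)$. So $y_{j+1}$ changes there by $o(1)$, and $\bar sf/S_0\ge\delta'/(4Y)$ for small $T$.

Phase 2 starts with $|\xi|\le\Gamma S_0$. Iterating (14) over its $n_1$ steps, and using (15) and (16), we find that at its end
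$$\frac{\bar sh\xi}{S_0}\ge\frac{\delta'}{4Y}\frac{n_1^p}{p!}-\Gamma\sum_{i<p}\frac{n_1^i}{i!}-1\ge1.$$
On the other hand, (14) and (16) give $s_*h\xi\ge-\delta S_{\ell_1}>-S_0$. Hence $s_*=\bar s$, and $s=\operatorname{sign}y_{j+1}(0)$.

*6. Comparison with the chain.* Let $\hat\xi'$ be (9) for the chain $(r_{j+1},\mu_{j+1})$, with the data $\xi'(0)$, $f'$, $ms$. By (13), (18) and $|\xi'|<Y$,
$$|\xi'(\tau)-\hat\xi'(\tau)|\le\frac{\delta'}2+o(1)+|m|\left|\int_0^\tau e^{(\tau-t)H}b\,\big(\tilde\beta(t)\,dt-\mu_{j+1}(dt)\big)\right|.$$
The last term is at most $2|m|$ everywhere. It is $o(1)$ outside an interval of length $o(1)$ around $\theta$, and in particular at $\tau=1$. So the last two inequalities in (14) hold with $\delta'$ for small $T$. Together with (17) and part 5, this completes the induction. ∎

*Proof of (8).* The error system is $\Sigma_J$ with $y_{J+1}=0$. Apply Lemma 1 to the chain $(r_J,\mu_J)$. Fix $\delta$ so that (∗) applies to $\mathsf{Down}$, and take the emulation given by Lemma 2. Put
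$$\|e\|_*=\max(|X|_*,|\xi|)/(Q\Gamma),$$
and play $\mathsf{Down}$ at level $1$. By (∗) and Lemma 1(a), every run with $\|e(0)\|_*\le1$ ends with $\|e\|_*\le1/Q\le1/2$. The resulting word has length $n_D\sigma/T\le n_Dc_4\ln^JR$. ∎
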